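# On the backward error of postoptimality analysis of 0/1 programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost ranges of an optimal solution of an NP-hard 0/1 program are in general hard to compute, even within a constant factor. We ask whether they can be computed when a small error is charged to the data instead. We consider programs whose constraints are located at the points of a metric space, whose variables occur at boundedly many points and cost at least the diameter of these points, and which admit a crude repair procedure. Given an optimal solution, a bounded local modification and a fixed $\varepsilon>0$, we compute in polynomial time a new solution whose error is at most $\varepsilon$ times the cost of the variables that have to change.

For metric set partitioning problems with a fixed list of group compositions, this yields for every cost coefficient a range that is exact for some cost vector within relative distance $\varepsilon$ of the given one. If the optimal solution tolerates a fixed percentage of simultaneous cost changes, its true ranges have a polynomial approximation scheme. For metric vehicle routing with unit demands, unlimited fleets, any capacity and any number of depots, the error is at most $\varepsilon$ times the length of the routes that change. In contrast, we show that the edge ranges of the metric traveling salesman problem cannot be computed with arbitrarily small backward error in polynomial time, unless $\mathscr P=\mathscr{NP}$.

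*Keywords:* Postoptimality analysis; Backward error; Reoptimization; Computational complexity

## 0. Introduction

After an integer program has been solved, one usually wants to know how strongly the answer depends on each cost coefficient. For polynomially solvable 0/1 programs this can be determined efficiently, even for certain simultaneous changes (see Chakravarti and Wagelmans [7]). For hard programs, Van Hoesel and Wagelmans [15] proved that under mild conditions an algorithm for the cost ranges can be turned into an algorithm for the program itself. They showed that this remains true if the ranges are only approximated within a constant factor.

These results concern the *forward* error, the distance between the reported range and the true one. Cost coefficients, however, are rarely known exactly. A reported range is therefore useful if it is exact for costs that differ from the given ones by, say, one percent. We then say that it has a *backward* error of one percent. This way of measuring errors was applied to combinatorial optimization by Orlin et al. [12], and it underlies the certified algorithms of Makarychev and Makarychev [11].

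We show that a broad class of NP-hard programs admits postoptimality analysis with any fixed positive backward error in polynomial time. Our main theorem assumes that the constraints are local with respect to a metric, and that a disturbance of $p$ variables can be repaired within a region at a cost proportional to $p$ times the size of that region. The constant of proportionality is arbitrary. The theorem turns such a repair procedure into a reoptimization algorithm whose error is at most $\varepsilon$ times the cost of the *difference* between the old solution and a new optimal one.

The conditions hold for metric set partitioning problems with a fixed list of group compositions. Examples are three-index assignment with triangle inequalities, and facility location and vehicle routing with bounded capacities. For these problems we obtain all cost ranges with backward error $\varepsilon$. If the tolerance of the optimal solution in the sense of Wendell [16] is at least a positive constant, we also obtain an approximation scheme for the true ranges. This assumption is essentially the stability condition of Bilu and Linial [4]. The main theorem also applies to unit-demand vehicle routing with arbitrary capacity and unlimited fleets, where the error is charged to the costs of routes. We prove that it cannot be charged to individual edges unless $\mathscr P=\mathscr{NP}$, already for the metric traveling salesman problem (TSP).

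The closest earlier work is on reoptimization. Constant-factor results for the metric TSP are given by Archetti et al. [1], Ausiello et al. [2] and Böckenhauer et al. [6]. Bilò [3] obtained approximation schemes for Steiner tree reoptimization. The guarantees in these papers are relative to the total objective value. Such a guarantee says nothing about a range that is small compared with the total, whereas ours applies at every scale.

Our proof uses several known ideas. Exchanging parts of the old and the new solution in both directions occurs in [3]. Dynamic programming over balls that are crossed by few edges goes back to Blum et al. [5]. Traub et al. [14] used it recursively, with growing boundaries, to reduce the path TSP to the TSP. Li [10] extended that reduction to asymmetric distances, bounding the error in a region by means of its diameter. The slowly varying potential in Lemma 1 is in the spirit of Seymour [13].

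Section 1 contains the main theorem. It is applied to partitioning and routing problems in Section 2. The negative result is proved in Section 3, and Section 4 discusses limitations.

## 1. Postoptimality analysis of programs with local constraints

Let $V$ be a finite set of *sites*, and consider the program

$$
\begin{array}{ll}
\min & cx\\
\text{s.t.} & x \text{ satisfies } C_v \text{ for all } v\in V,\\
& x\in\{0,1\}^n,
\end{array}\tag{P}
$$

with $c\in\mathbb Q^n_{\ge0}$. Every variable $j$ has a *scope* $S_j\subseteq V$ with $1\le |S_j|\le s$. The constraint $C_v$ can be tested in polynomial time and depends only on the variables whose scope contains $v$. A variable *meets* a set $W$ if $S_j\cap W\ne\emptyset$, and it lies *inside* $W$ if $S_j\subseteq W$.

The modified program (P′), with cost vector $c'$, differs from (P) only at a set $R\subseteq V$. The constraints of the sites in $R$ and the costs of the variables meeting $R$ may change arbitrarily. We are given a metric $d$ on $V\setminus R$ such that

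$$c_j\ge \operatorname{diam}(S_j)\quad\text{for every } j \text{ inside } V\setminus R. \tag{1}$$

Metrics are symmetric throughout, and zero distances are allowed.

Let $x$ be a given feasible solution of (P). For a set $G$ of variables, $x\oplus G$ is obtained from $x$ by flipping the variables in $G$. We write

$$c(G)=\sum_{j\in G}c_j,\qquad g(G)=\sum_{j\in G}c_j(1-2x_j).$$

Thus $g(G)$ is the change in cost caused by these flips. The set of variables in which $x$ and $y$ differ is denoted by $x\triangle y$.

A *part* is a pair $(W,F)$, where $W\subseteq V\setminus R$ and $F$ is a set of variables that meet $W$. A *completion* of $(W,F)$ is a set $G$ of variables inside $W$, disjoint from $F$, such that $x\oplus(F\cup G)$ satisfies $C_v$ for all $v\in W$. We assume a procedure $REPAIR(W,F)$ that returns a completion or nothing, and that runs in polynomial time for every fixed bound on $|F|$.

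Let $y$ be feasible for (P′). We call $(W,F)$ a *$y$-part* if $F\subseteq x\triangle y$ and $F$ contains every variable of $x\triangle y$ that meets $W$ without lying inside it. Define

$$D(W,F)=\{j\in (x\triangle y)\setminus F: S_j\subseteq W\},\qquad
\sigma(W,F)=\operatorname{diam}(W)+\max_{j\in D(W,F)}c_j,$$

where an empty maximum is zero. We call $y$ *$\lambda$-regular* if every $y$-part satisfies the following two conditions.

(a) $REPAIR(W,F)$ returns a completion $G$ with $g(G)\le\lambda|F|\,\sigma(W,F)$.

(b) The part $(W,\emptyset)$ has a completion $G'$ with $g(G')\le g(D(W,F))+\lambda|F|\,\sigma(W,F)$.

Condition (a) says that $x$ can be adapted inside $W$ to the boundary values of $y$. Condition (b) says that $y$ can be adapted to those of $x$. No algorithm is required for (b).

**Theorem 1.** *Fix $s$, $k$, $\lambda$ and $\varepsilon>0$. Let the value of $x$ exceed the optimal value of* (P) *by at most $\Delta$. Let $Y$ be the set of $\lambda$-regular solutions of* (P′) *that differ from $x$ in at most $k$ variables meeting $R$. There is a polynomial algorithm that returns a feasible solution $z$ of* (P′) *or nothing. If $Y\neq\emptyset$, it returns a solution, and*

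$$c'z\le c'y+\Delta+\varepsilon\, c\big(\{j\in x\triangle y: S_j\cap R=\emptyset\}\big)\qquad\text{for all }y\in Y.$$

The number of variables in which $y$ differs from $x$ away from $R$ is not restricted. In the applications, every solution of the modified problem is represented in $Y$.

The proof uses two lemmas. The first decomposes the difference between $x$ and $y$, and the second searches over all such decompositions. Both refer to two operations on a $y$-part $(W,F)$.

*Fixing* a variable $j\in D(W,F)$ produces the single child $(W,F\cup\{j\})$.

*Slicing* uses a site $u\in W$ and a chain $\emptyset=B_0\subset B_1\subset\dots\subset B_m=W$, in which $B_1,\dots,B_m$ are balls of the form $\{v\in W:d(u,v)\le r\}$. A variable *crosses* $B_i$ if it meets both $B_i$ and $W\setminus B_i$. Let $E_i$ consist of the variables of $D(W,F)$ that cross $B_i$. The children are the layers $B_i\setminus B_{i-1}$, each paired with the variables of $F\cup E_{i-1}\cup E_i$ that meet it.

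In both cases the children are $y$-parts. Moreover, $D(W,F)$ is the disjoint union of the corresponding sets of the children and the set of fixed or crossing variables.

A *decomposition* is a rooted tree obtained by these operations. Its *width* is the largest size of a set $F$ or $E_i$ occurring in it. The site sets of its leaves are pairwise disjoint.

Let $H_i=1+\frac12+\dots+\frac1i$ and $a_i=1/(iH_i)$. For an integer $K$, put

$$h(q)=\sum_{i=q}^{K}a_i,$$

so that $h(q)=0$ for $q>K$.

**Lemma 1.** *Let $2\le q_0\le K$. Every $y$-part $(W_0,F_0)$ with $|F_0|\le q_0$ has a decomposition of width at most $K$ and height at most $(K+1)(sK+1)$ such that*

$$\sum_{\text{leaves }(W,F)}|F|\,\sigma(W,F)\le \frac{9\,c(D(W_0,F_0))}{h(q_0)}.$$

**Proof.** Each node $(W,F)$ receives a *budget* $q$ with $|F|\le q\le K$. The root receives $q_0$. A node with $F=\emptyset$ is a leaf.

At any other node, let $w=c(D(W,F))$. Let $u$ be the first site of $W$, in a fixed order of $V$, that is met by a variable of $F$. Put $\rho=\max_{v\in W}d(u,v)$. For $0\le r<\rho$, let $N(r)$ be the number of variables of $D(W,F)$ that cross the ball of radius $r$ around $u$. For integers $t\geq1$, define

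$$e_t=\int_{\{r\in[0,\rho):\,N(r)\le t\}}N(r)\,dr .$$

By (1), the radii at which variable $j$ crosses form an interval of length at most $c_j$. Hence the variables that cross some ball with $N(r)\le t$ have total cost at least $e_t$. In particular, $e_t\le w$.

Apply the first of the following rules that is applicable. If none is, the node is a leaf.

1. If $N(r)=0$ for some $r\in[0,\rho)$, slice at the smallest such radius. Both children receive budget $q$.
2. If $q<K$ and some $j\in D(W,F)$ has $c_j\ge wa_q/h(q)$, fix $j$. The child receives budget $q+1$.
3. If some $t\ge1$ satisfies $q+2t\le K$ and $e_t\ge w(1-h(q+2t)/h(q))$, slice at all balls with $N(r)\le t$. The children receive budget $q+2t$.

The budgets are respected, so the width is at most $K$. Under each rule, the sum of the quantities $w/h(q)$ over the children is at most the same quantity for the parent. The inequality of the lemma therefore follows once we show that every leaf with $F\ne\emptyset$ satisfies

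$$\sigma(W,F)\le \frac{9w}{q\,h(q)}. \tag{2}$$

Since rule 2 does not apply, every $j\in D(W,F)$ has $c_j\le wa_q/h(q)\le w/(qh(q))$. For $q=K$ this uses $h(K)=a_K$. Since rule 3 does not apply,

$$e_t\le \frac{w}{h(q)}\big(h(q)-h(q+2t)\big)\qquad\text{for all }t\ge1.$$

For $q+2t>K$ this is just $e_t\le w$. Since rule 1 does not apply, $N(r)\ge1$ on $[0,\rho)$. Using $\sum_{t\ge i}1/(t(t+1))=1/i$ twice, we obtain

$$
\rho=\sum_{t\ge1}\frac{e_t}{t(t+1)}
\le\frac{w}{h(q)}\sum_{i\ge1}\frac{a_{q+2i-2}+a_{q+2i-1}}{i}
\le\frac{2w}{h(q)H_q}\sum_{i\ge1}\frac1{i(i+q-1)} .
$$

The last sum equals $H_{q-1}/(q-1)$, so $\rho\le 4w/(qh(q))$. As $\operatorname{diam}(W)\le2\rho$, this proves (2).

It remains to bound the height. Rules 2 and 3 increase the budget, so they occur at most $K$ times on a path from the root. After rule 1, the inner child has the same center $u$. Every variable that crossed a smaller ball lies inside this child, so rule 1 does not apply to it. The outer child contains fewer sites met by $F$ than its parent. There are at most $sK$ such sites, so rule 1 is used at most $sK$ times in succession. □

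**Lemma 2.** *For fixed $K$ and $\ell$, there is a polynomial procedure $SOLVE(W,F,\ell)$, defined for $|F|\le K$, that returns a completion of $(W,F)$ or nothing. Suppose that $y$ is $\lambda$-regular and that $(W,F)$ is a $y$-part with a decomposition of width at most $K$ and height at most $\ell$. Then the procedure returns a completion $G$ with*

$$g(G)\le g(D(W,F))+\sum_{\text{leaves }(W',F')}\big[\lambda|F'|\,\sigma(W',F')-g(D(W',F'))\big]. \tag{3}$$

**Proof.** The procedure returns a candidate with minimum $g$-value, if there is one. The first candidate is $REPAIR(W,F)$. If $\ell>0$, there are two further kinds.

If $|F|<K$, then for each $j\notin F$ inside $W$ we try $\{j\}\cup SOLVE(W,F\cup\{j\},\ell-1)$.

Furthermore, for each $u\in W$ we construct an acyclic network. Its nodes are the pairs $(B,E)$, where $B$ is empty or a ball around $u$, and $E$ is a set of at most $K$ variables that lie inside $W$, do not belong to $F$ and cross $B$. Consider nodes $(B,E)$ and $(B',E')$ with $B\subsetneq B'$. Put $L=B'\setminus B$, and let $F_L$ consist of the variables of $F\cup E\cup E'$ that meet $L$. There is an arc from the first node to the second if

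- every variable crossing both $B$ and $B'$ belongs to both or neither of $E,E'$, and
- $|F_L|\le K$ and $SOLVE(L,F_L,\ell-1)$ returns a completion $G_L$.

The arc has length $g(E'\setminus E)+g(G_L)$. A shortest path from $(\emptyset,\emptyset)$ to $(W,\emptyset)$ gives a candidate, namely the union of its sets $E$ and $G_L$.

A variable crosses a consecutive range of the balls on this path. It therefore belongs to all of the corresponding sets $E$ or to none, and the length of the path equals the $g$-value of the candidate. If a variable meets a layer $L$ and crosses some ball of the path, then it crosses one of the two balls bounding $L$. Hence the flipped variables that meet $L$ are exactly those of $F_L\cup G_L$, and the candidate is a completion.

Each call makes polynomially many recursive calls, and the depth is fixed. Thus the procedure is polynomial.

Inequality (3) follows by induction on the height. At a leaf it is condition (a). A fixing operation corresponds to a candidate of the first kind. A slicing operation corresponds to the path through the nodes $(B_i,E_i)$. In both cases we add the inequalities of the children to the $g$-value of the fixed or crossing variables. □

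**Proof of Theorem 1.** Let $q_0=\max\{k,2\}$. Since $\sum_i a_i$ diverges, there is a constant $K\ge q_0$ with $h(q_0)\ge18\lambda/\varepsilon$. Put $\ell=(K+1)(sK+1)$ and $W_0=V\setminus R$.

Enumerate the sets $J$ of at most $k$ variables meeting $R$ for which $x\oplus J$ satisfies the new constraints at $R$. For each of them, let $F_0$ consist of the variables of $J$ that meet $W_0$, and call $SOLVE(W_0,F_0,\ell)$. If this returns $G$, then $x\oplus(J\cup G)$ is feasible for (P′). Return the cheapest solution found.

Let $y\in Y$, and consider the iteration in which $J$ is the set of variables of $x\triangle y$ that meet $R$. Then $(W_0,F_0)$ is a $y$-part. Take the decomposition of Lemma 1, and for each leaf take the set $G'$ of condition (b).

These sets lie inside pairwise disjoint sets of sites. Flipping all of them in $x$ therefore gives a feasible solution of (P), so their $g$-values sum to at least $-\Delta$. By (b),

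$$-\sum_{\text{leaves}}g(D(W,F))\le\Delta+\lambda\sum_{\text{leaves}}|F|\,\sigma(W,F).$$

Combining this with Lemmas 1 and 2 gives

$$c'z-c'y\le g(G)-g(D(W_0,F_0))\le\Delta+\frac{18\lambda}{h(q_0)}\,c(D(W_0,F_0)).$$

The theorem follows from the choice of $K$. □

## 2. Postoptimality analysis of partitioning and routing problems

Let $x$ be an optimal solution of a 0/1 program with feasible set $X$. The *range* of variable $j$ is

$$t_j(c)=\min\{cy-cx: y\in X,\ y_j\ne x_j\},$$

which is infinite if no such $y$ exists. If $x_j=1$, it is the largest increase of $c_j$ that keeps $x$ optimal. If $x_j=0$, it is the largest such decrease, where we allow the coefficient to become negative.

For $0\le\theta<1$, let $c^\theta_i=(1-\theta)c_i$ if $x_i=1$, and $c^\theta_i=(1+\theta)c_i$ otherwise. Then

$$c^\theta y-c^\theta x=cy-cx+\theta\,c(x\triangle y). \tag{4}$$

In particular, $x$ is optimal for $c^\theta$.

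Fix a finite set $\mathscr A$ of nonzero vectors in $\mathbb Z_{\geq 0}^r$, called *patterns*, and a constant $\Lambda\geq 1$. In a *metric partitioning problem* we are given a metric space $(V,d)$ in which every site $v$ has a type $\tau(v)\in\{1,\dots,r\}$. A *group* is any set $S\subseteq V$ whose vector of type counts is a pattern $a\in\mathscr A$. Each group has a cost $c_S$ satisfying

$$\operatorname{diam}(S)+\sum_{v\in S}f(v,a)\ \le\ c_S\ \le\ \Lambda\Big(\operatorname{diam}(S)+\sum_{v\in S}f(v,a)\Big) \tag{5}$$

for some nonnegative function $f$. There is one variable for each group, and every site has to be covered exactly once. We write $s$ for the largest size of a group.

Three-index assignment with triangle inequalities [8] is of this form. So is metric facility location with unit demands, bounded capacities and arbitrary opening costs. A further example is metric vehicle routing with bounded capacities and positive integer demands. Here each vehicle is a site, and a group consists of a vehicle together with a possibly empty set of customers that it can serve. This model allows several depots, limited and heterogeneous fleets, and fixed vehicle costs.

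**Theorem 2.** *Fix $\mathscr A$, $\Lambda$ and $0<\varepsilon<1$. Given a metric partitioning problem and an optimal solution $x$, one can compute in polynomial time values $\tilde t_j$ such that*

$$t_j(c)\le\tilde t_j\le t_j(c^\varepsilon)\qquad\text{for all } j.$$

*In particular, for every $j$ there is a $\theta\in[0,\varepsilon]$ such that $\tilde t_j$ is the exact range of $j$ for the cost vector $c^\theta$.*

The proof rests on the following lemma. We give each group inside $V\setminus R$ a second, identical variable, which is reserved for repairs. Identifying the two copies afterwards affects neither feasibility nor cost.

**Lemma 3.** *There are a procedure $REPAIR$ and a constant $\lambda$, depending only on $\mathscr A$ and $\Lambda$, for which every solution $y$ of* (P′) *that uses no second copies is $\lambda$-regular.*

**Proof.** Consider a $y$-part $(W,F)$, and write $D=D(W,F)$ and $\sigma=\sigma(W,F)$. Let $U$ consist of the sites of $W$ whose groups in $x$ and $y$ differ. For $v\in U$, let $\alpha(v)$ be the pattern of its group in $x$ if that group is in $D$, and let $\alpha(v)=*$ if it is in $F$. Define $\beta(v)$ in the same way for $y$.

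Let $\Gamma=\bigoplus_{a\in\mathscr A}\mathbb Z^r/\mathbb Za$. Write $[i,a]$ for the class of the $i$th unit vector in summand $a$, and put $[i,*]=0$. Assign to $v\in U$ the element

$$\varphi(v)=[\tau(v),\beta(v)]-[\tau(v),\alpha(v)].$$

Every group in $D$ contributes zero to $\sum_{v\in U}\varphi(v)$, so this sum vanishes.

The values of $\varphi$ lie in a finite set that depends only on $\mathscr A$. The minimal nonempty zero-sum multisets over this set form an antichain, which is finite by Dickson's lemma. Hence there is a constant $\kappa$ such that $U$ can be partitioned into zero-sum sets of size at most $\kappa$. Let $Z$ be the union of those sets that contain a site met by $F$. Then $|Z|\le\kappa s|F|$ and $\sum_{v\in Z}\varphi(v)=0$.

For (a), start from $x\oplus F$ and remove the groups of $x$ in $D$ that meet $Z$. No site of $W$ is now covered twice. The uncovered sites of $W$ are the sites $v\in Z$ with $\beta(v)\ne *$, and the sites outside $Z$ in the removed groups. There are at most $s|Z|$ of them. Give the former the *role* $\beta(v)$ and the latter the role $\alpha(v)$.

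The sum of $[\tau(v),\text{role of }v]$ over these sites equals $\sum_{v\in Z}\varphi(v)$ plus the zero contributions of the removed groups. It is therefore zero. For each $a$, the type counts of the uncovered sites with role $a$ thus form a multiple of $a$, and these sites can be divided into groups of pattern $a$. Add the second copies of these groups.

A site $v$ with role $a$ belongs to a group of pattern $a$ in $D$, so $f(v,a)\le\max_{j\in D}c_j$ by (5). Each added group therefore costs at most $\Lambda s\sigma$. We have found a completion with at most $(s+1)\kappa s|F|$ variables and $g$-value at most $\Lambda\kappa s^3|F|\sigma$. Let $REPAIR$ enumerate all sets of at most this many variables and return the cheapest completion. Then (a) holds with $\lambda=\Lambda\kappa s^3$.

For (b), start from $x\oplus D$ and remove the groups of $y$ in $D$ that meet $Z$. Regroup the uncovered sites as above, with $\alpha$ and $\beta$ interchanged. The result differs from $x$ only inside $W$ and covers each site of $W$ once. Its cost exceeds $cx$ by at most $g(D)+\lambda|F|\sigma$. □

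**Proof of Theorem 2.** Choose $v\in S_j$ and let $R=\{v\}$. Obtain (P′) by adding the requirement $y_j\ne x_j$ to the constraint at $v$. Condition (1) follows from (5), and a solution of (P′) differs from $x$ in two variables meeting $R$.

Apply Theorem 1 with $k=2$ and $\Delta=0$. Put $\tilde t_j=cz-cx$, or $\tilde t_j=\infty$ if nothing is returned. Clearly $\tilde t_j\ge t_j(c)$. By Lemma 3, every partition $y$ with $y_j\neq x_j$ satisfies

$$\tilde t_j\le cy-cx+\varepsilon\,c(x\triangle y).$$

By (4), $\tilde t_j\le t_j(c^\varepsilon)$. The last statement follows because a finite range $t_j(c^\theta)$ is continuous in $\theta$. □

Call $x$ *$\gamma$-stable* if it stays optimal when all coefficients vary independently by at most a fraction $\gamma$ of their values. Equivalently,

$$cy-cx\ge\gamma\,c(x\triangle y)\qquad\text{for all }y\in X. \tag{6}$$

A solution is *$\delta$-optimal* if its value is at most $1+\delta$ times the optimal value.

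**Proposition 1.** *Fix $\mathscr A$, $\Lambda$ and positive constants $\gamma,\delta,\varepsilon$. Given an optimal solution $x$ of a metric partitioning problem, each of the following quantities can be approximated from below within a factor $1+\varepsilon$ in polynomial time:*

(i) *the range $t_j(c)$, provided that $x$ is $\gamma$-stable;*

(ii) *for $x_j=1$, the largest increase of $c_j$ after which $x$ is still $\delta$-optimal.*

**Proof.** Apply Theorem 2 with accuracy $\varepsilon'$. Infinite ranges are recognized exactly, so let $y$ attain $t=t_j(c)<\infty$.

In case (i), (4) and (6) give $t\le\tilde t_j\le(1+\varepsilon'/\gamma)t$.

In case (ii), the required value is $\delta\,cx+(1+\delta)t$. We have $c(x\triangle y)\le 2cx+t$. Replacing $t$ by $\tilde t_j$ therefore increases the value by a factor of at most $1+2\varepsilon'(1+\delta)/\delta$.

In both cases, choose $\varepsilon'$ small enough and divide the estimate by the stated factor. □

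**Remark 1.** Stability cannot be omitted in (i), unless $\mathscr P=\mathscr{NP}$. By Theorem 2 and Proposition 2 of [15], a 0/1 program is polynomially solvable if two tasks take polynomial time: finding a minimal feasible solution, and underestimating the allowable increases within a constant factor for all positive costs. In the NP-hard three-index assignment problem all solutions have equally many groups, so all are minimal. Adding a constant and rescaling puts the costs in $[1,2]$ and merely rescales the ranges. The result satisfies (5) with unit distances, $f=0$ and $\Lambda=2$.

**Remark 2.** Theorem 2 cannot be obtained by exchanging a bounded number of groups. Match the points $1,\dots,2m$ of the line in pairs, and force the pair $\{1,2m\}$. The range is $2m-2$, and it is attained by a solution $y$ with $c(x\triangle y)<4m$. Every bounded exchange increases the cost by at least $4m-O(1)$.

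We next allow groups of unbounded size. In the *capacitated vehicle routing problem* we are given customers, depots and an integer $Q$. A route starts at a depot, visits at most $Q$ customers and returns to the same depot. A *plan* consists of any number of routes and visits each customer once. The objective is the total length. Both $Q$ and the number of depots are part of the input.

A *modification at $k$ customers* may insert or delete these customers, replace their distances by arbitrary nonnegative numbers, and prescribe or prohibit edges at them.

**Theorem 3.** *Fix $k$ and $\varepsilon>0$. Let $x$ be a plan whose length exceeds the optimum by at most $\Delta$. Consider a feasible modification at $k$ customers, and assume that the distances between the depots and the other customers form a metric. One can compute in polynomial time a plan $z$ for the modified instance such that every plan $y$ for that instance satisfies*

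$$\operatorname{length}(z)\le\operatorname{length}(y)+\Delta+\varepsilon L(x,y).$$

*Here $L(x,y)$ is the total length of the routes that belong to exactly one of $x$ and $y$, each measured in its own instance.*

**Proof.** We may assume that $Q$ is at most the total number of customers. The sites are the depots and the customers of both instances, and $R$ is the set of modified customers. Each depot has two labels, *old* and *new*.

There is a variable for each *arc*. An arc consists of a label, a number in $\{0,\dots,Q\}$, and an ordered pair $(u,v)$ of distinct sites, each of which is a customer or the depot of the label. Its scope is $\{u,v\}$ and its cost is the distance from $u$ to $v$.

At a customer that is present, exactly one arc enters and one leaves. They must have the same label, and the leaving arc must have the larger number. No arc may touch an absent customer. Prescribed and prohibited edges are part of the new constraints at $R$, and depots have no constraints. The feasible solutions encode exactly the plans.

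Encode $x$ with old labels. In $y$, copy the encoding of the routes shared with $x$, and give the other routes new labels. Then $x\triangle y$ consists of all arcs of the *dropped* routes of $x$ and the *added* routes of $y$. At most $4k$ of these arcs meet $R$. By Theorem 1, it suffices to give a procedure $REPAIR$ for which every such $y$ is $20$-regular.

Let $(W,F)$ be a $y$-part, and let $T$ be the set of customers of $W$ met by $F$. Thus $|T|\le2|F|$. The dropped and the added routes visit the same customers of $W$, including all of $T$. If one of these routes visits a customer of $W$ but none of $T$, then it lies inside $W$, depot included, and has no arc in $F$. Call such a route *internal*.

Let $\mathscr R$ and $\mathscr R'$ be the dropped and the added routes, in either order. In each family, take the arcs of $D(W,F)$ on the routes that visit $T$, and cut the resulting paths at $T$ and at the depots. Call the pieces *links*. Every link has an end in $T$, so each family has at most $2|T|$ links.

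We replace the links of $\mathscr R$ by paths that fit in the places of the links of $\mathscr R'$. List the interior customers of the links of $\mathscr R$, one link after another. This list has at most $2|T|Q$ entries. For each link of $\mathscr R'$, say with $b$ interior customers, take the next $b$ entries of the list, or all remaining entries if fewer are left. Join the ends of the link by a path through these entries. Give the path the label of the link, and number its arcs consecutively, starting with the first number of the link. Its last number is then no larger than that of the link.

If entries remain, then some listed customer is not an interior customer of a link of $\mathscr R'$. It lies on an internal route, so $W$ contains a depot. Serve the remaining entries, in list order, by at most $2|T|$ routes from this depot, using its new label.

Concatenating the links costs at most $2|T|\operatorname{diam}(W)$. Attaching the ends of the at most $4|T|$ paths and routes costs at most $8|T|\operatorname{diam}(W)$. Hence the constructed arcs are longer than the links of $\mathscr R$ by at most $20|F|\operatorname{diam}(W)$.

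For (a), let $\mathscr R$ be the dropped routes. In $x\oplus F$, delete their links and add the constructed arcs. At a customer of $T$, all arcs of $x$ have disappeared, and each arc of $y$ either belongs to $F$ or has been replaced by an end of a constructed path. The listed customers lie on the constructed paths and routes, and the other customers of $W$ are unaffected. This gives a completion of the required cost.

The links of the dropped routes are determined by $x$, $W$ and $F$. The procedure $REPAIR$ enumerates the ends, labels, first numbers and sizes of the at most $4|F|$ links of the added routes, and returns the cheapest completion obtained.

For (b), let $\mathscr R$ be the added routes. Delete from $x$ its arcs in $D(W,F)$, and add the internal added routes and the constructed arcs. As before, all constraints in $W$ hold, and only variables inside $W$ have changed. The cost changes by at most $g(D(W,F))+20|F|\operatorname{diam}(W)$. □

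**Remark 3.** Let $x$ be an optimal plan of a metric instance, and prescribe or prohibit one edge. As in Theorem 2, the computed increase is the exact range of that edge after the cost of every route has been changed by a fraction of at most $\varepsilon$.

## 3. Postoptimality analysis of traveling salesman tours

In Remark 3 the error is charged to routes. We now show that it cannot be charged to edges. Consider the usual formulation of the symmetric TSP, with one variable for each edge. Its subtour constraints are not local.

**Theorem 4.** *There is a constant $\varepsilon>0$ for which the following tasks are NP-hard, given a metric TSP instance, a $\frac1{24}$-stable optimal tour $x$ and an edge $e$ not in $x$:*

(i) *computing $t_e(c)$ with relative error at most $\varepsilon$;*

(ii) *computing a number that equals $t_e(\tilde c)$ for some $\tilde c$ with $|\tilde c_i-c_i|\le\varepsilon c_i$ for all $i$.*

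**Proof.** We use the following result of Feige [9, Proposition 2.1.2]. Consider formulas with $\mu$ clauses, in which each clause has three literals on distinct variables and each variable occurs in five clauses. For some constant $0<\delta_0<1$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta_0\mu$ clauses.

*Construction.* Let $m=8\mu/5$ be the total number of clauses and variables. Arrange *points* in a cyclic order, beginning with

$$a_0,o_0,a_1,o_1,\dots,a_{m-1},o_{m-1},a_m.$$

Continue with a block of five points for each clause $C$: a point $p_C$, one point for each of its literals, and a point $q_C$.

Define an acyclic digraph $H$ on the points. It has $m$ *stages*, and stage $i$ leads from $a_{i-1}$ to $a_i$.

- The first $\mu$ stages belong to the clauses. The stage of $C$ contains the path $a_{i-1},q_C,p_C,a_i$.
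- The stage of a variable contains two paths. One passes through its positive occurrences and the other through its negative occurrences, each in the order of the clause blocks.
- In every stage, $o_{i-1}$ may be inserted directly after $a_{i-1}$. That is, we add the arc $(a_{i-1},o_{i-1})$ and arcs from $o_{i-1}$ to the other successors of $a_{i-1}$.

Each stage has at most ten arcs. The total number $A$ of arcs satisfies $\mu\le A\le16\mu$.

Now construct an undirected graph. Each point $p$ becomes a *point edge* $p^-p^+$. Each arc $(p,p')$ of $H$ becomes an *extra edge* $p^-p'^+$. If $p'$ follows $p$ in the cyclic order, we join $p^+$ to $p'^-$ by a *long path* of $A+4$ edges. Point edges and extra edges are called *short*.

Let $n_0$ be the number of vertices, and let $c$ be the shortest-path metric for unit edge lengths. The point edges and long paths form a tour $x$ of length $n_0$, which is optimal. Let $e=a_0^+a_m^-$. Following a path of $H$ shows that $c_e\le2A+1$. If a shortest Hamiltonian path in the metric between the ends of $e$ has length $n_0-1+\eta^*$, then

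$$t_e(c)=c_e-1+\eta^*. \tag{7}$$

*Satisfiable formulas.* Take the path of $H$ from $a_0$ to $a_m$ that uses the true literals and no point $o_i$. Delete the point edges of its points from $x$, and add the extra edges of its arcs. The result consists of a path between the ends of $e$ and possibly some cycles. Orient short edges from minus to plus, and long paths from plus to minus.

We claim that every component contains a vertex of $\Sigma=\{a_i^-,a_i^+:i<m\}$. The path contains $a_0^+$, so suppose that a cycle avoids $\Sigma$. It then avoids the stretch of $x$ from $a_0^-$ to $a_m^-$. It also avoids every $p_C^-$, whose outgoing edge enters $\Sigma$. Consequently it avoids $a_m^+$ and every $q_C^+$.

The cycle is thus confined to the stretches from $p_C^+$ to $q_C^-$. An extra edge from a literal leads to a later clause or to some $a_i^+$, so the cycle uses no such edge. It must be one entire stretch, closed by $q_C^-p_C^+$. This is impossible, because the point edge of a true literal of $C$ was deleted. The claim follows.

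Initially, $a_i^+$ and $a_{i+1}^-$ lie in the same component. Consider $i=0,\dots,m-1$ in turn. If $a_i^-$ and $a_i^+$ lie in different components, replace the extra edge $a_i^-p^+$ in use and the edge $o_i^-o_i^+$ by $a_i^-o_i^+$ and $o_i^-p^+$. At least one of the two components is a cycle, so this merges them. In the end all of $\Sigma$ lies in one component. We have a Hamiltonian path of unit edges, and $\eta^*=0$.

*Parity.* Consider a tour of length $n_0+\eta$, or a Hamiltonian path between the ends of $e$ of length $n_0-1+\eta$. Expand it to a walk in the graph. At most $\eta$ vertices are visited more than once; call them *dirty*. Assume for the moment that $\eta<A$.

All edges of a long path have multiplicities of the same parity, and by connectivity at most one of these multiplicities is zero. If they were even, at least $A+1$ vertices would be dirty. Hence they are odd.

Let $Z_i$ consist of $a_{i-1}^-$, $a_i^+$ and both vertices of every other point of stage $i$. Each vertex of $Z_i$ has odd degree in the short edges of the walk, and $|Z_i|$ is even. The only short edges leaving $Z_i$ are the point edges of $a_{i-1}$ and $a_i$, so their multiplicities have the same parity. The only short edge at $a_0^+$ is its point edge. It follows that the point edges of all $a_i$ have even multiplicity in the case of a path, and odd multiplicity in the case of a tour.

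Call stage $i$ *clean* if $Z_i$ has no dirty vertex. Each vertex of $Z_i$ then has degree exactly one in the short edges of the walk. Since $H$ is acyclic, this determines their structure.

- For a path, the walk uses the extra edges of one directed path from $a_{i-1}$ to $a_i$, and the point edges of the remaining points of the stage.
- For a tour, the walk uses no extra edge of the stage.

*Formulas that are far from satisfiable.* Consider a path with $\eta<A$. For each clean variable stage, set the variable so that the literals on the selected directed path are true. Set the other variables arbitrarily.

Suppose that the stages of a clause $C$ and of its variables are clean, and that the four long paths between $p_C^+$ and $q_C^-$ have no dirty vertex. If $C$ were violated, its stretch and the edge $q_C^-p_C^+$ would form a separate component of the walk. Hence $C$ is satisfied. A dirty vertex invalidates this argument for at most five clauses, so $\eta\ge\delta_0\mu/5$. This bound also holds when $\eta\ge A$. Thus $\eta^*\ge\delta_0\mu/5$.

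*Stability.* Let $y$ be a tour of length $n_0+\eta$. If $\eta<A$, it uses extra edges in at most $\eta$ stages. For any value of $\eta$, it therefore uses at most $10\eta$ extra edges. Its other edges outside $x$ have length at least two, so their total length is at most $2\eta$. Hence $c(y\setminus x)\le12\eta$. Also $c(x\setminus y)=|x\setminus y|=|y\setminus x|\le12\eta$. This proves (6) with $\gamma=1/24$.

Finally, $c_e$ is known and $0<c_e-1\le32\mu$. By (7), the range is $c_e-1$ for satisfiable formulas and at least $(1+\delta_0/160)(c_e-1)$ in the other case. This proves (i). By (6), every $\tilde c$ as in (ii) satisfies $|t_e(\tilde c)-t_e(c)|\le24\varepsilon\,t_e(c)$. Hence (ii) follows from (i) after decreasing $\varepsilon$. □

## 4. Concluding remarks

With respect to forward error, three-index assignment and the TSP look alike: their ranges are hard to approximate within any constant factor. Backward error separates their metric versions. For the first problem, one optimal solution suffices to compute all ranges with any fixed positive backward error. For the second, this is NP-hard even for stable tours.

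Our positive results concern complexity and are not practical algorithms. The exponent of the running time is doubly exponential in $\lambda/\varepsilon$. The ranges of Theorem 2 are all enclosed by those of the two explicit vectors $c$ and $c^\varepsilon$, but the vector for which a reported range is exact may depend on the variable. We do not know whether a single vector can serve for all variables, whether the exponent can be made independent of $\varepsilon$, or whether Theorem 1 has a counterpart for asymmetric distances.
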